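# The Non-Parametric Box-Cox Model with a Bounded Sparse Signal Is Asymptotically Equivalent to a Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the non-parametric Box-Cox model, an unknown increasing transformation of the response follows a normal linear regression. High-dimensional inference methods have so far been adapted to this model one at a time. We show that they can be transferred all at once, without loss of information. Let the $n\times p$ design be arbitrary, let the regression function be bounded by a known constant, and let the number of nonzero coefficients be at most a known $s$ with $s\log(p\vee n)=o(\sqrt n)$. Then a randomization of the ranks of the responses is within $o(1)$, in total variation, of a Gaussian linear model with the same coefficients. A second randomization leads back, so the two experiments are asymptotically equivalent in Le Cam's sense. The whole cost of not knowing the transformation is an explicit extra noise covariance of bounded trace. Levels, coverage probabilities, false discovery rates and minimax risks under bounded loss therefore carry over from the Gaussian model. For $p\ge n^2$, the sparsity condition is necessary if the result is to hold for all designs.

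**Keywords:** Asymptotic equivalence, Box-Cox model, High-dimensional testing, Le Cam distance, Non-parametric transformation, Ranks

## 1 Introduction

Much of high-dimensional inference was developed for the normal linear model. Examples are the debiased Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014), exact post-selection intervals (Lee et al., 2016) and the knockoff filter (Barber and Candès, 2015). In practice, additivity and constant variance often hold only after the response is transformed (Box and Cox, 1964). Leaving the transformation unspecified gives the non-parametric Box-Cox model
$$g(Y_i)=\mu_i+\varepsilon_i,\qquad \mu=X\beta,\qquad \varepsilon\sim N(0,I_n).\tag{1}$$

Zhou and Zou (2024a) estimated a sparse $\beta$ in (1) by composite probit regression, which dichotomizes the response at several thresholds. Zhou and Zou (2024b) then raised the question of whether high-dimensional testing theory extends to this model. They gave a partial answer by constructing Wald, score and likelihood ratio tests of linear hypotheses. Their theory assumes a bounded regression function, eigenvalue conditions, a minimal signal condition and $o(n^{1/3})$ active parameters. Ham, Yu and Jacobson (2026) use fixed thresholds in the same model for online testing. Klaassen, Kueck and Spindler (2017) make inference on a parametric transformation in high dimensions, and Cai and Zhang (2018) treat designs that follow a Gaussian copula.

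In fixed dimension more is known. Bickel and Doksum (1981) showed that estimating a transformation can be costly. Pettitt (1982) and Doksum (1987) eliminated $g$ by using ranks. The result closest to ours is that of Bickel and Ritov (1997), who proved that the ranks are locally asymptotically normal and retain the semiparametric information; see also Hoff and Basu (2026). That result concerns $n^{-1/2}$-neighborhoods of a parameter of fixed dimension. Global equivalence theorems are known for smooth nonparametric problems (Brown and Low, 1996; Nussbaum, 1996; Grama and Nussbaum, 2002). To our knowledge, none covers an unknown transformation with an arbitrary high-dimensional design.

We answer the question of Zhou and Zou by converting the data themselves into linear-model data. There are three obstacles. First, substituting an estimate of $g$ is not enough, since even an error of order $n^{-1/2}$ in $g$ changes the joint law of the sample by a non-vanishing amount. Second, an arbitrary design offers no smoothness, so the usual binning and quantile couplings are unavailable. Third, the ranks do not form a product experiment, and sample splitting discards all comparisons between the two halves.

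Our contributions are as follows. All of them assume that $\mu$ is bounded.

1. For any set of mean vectors with metric entropy $o(\sqrt n)$, in the sense of (A2) below, the ranks are asymptotically equivalent to an explicit Gaussian experiment (Theorem 1). This covers sparse regression with $s\log(p\vee n)=o(\sqrt n)$. No condition is placed on the design, the minimal signal or the smoothness of $g$.
2. When $p\ge n^2$, this sparsity threshold is sharp over the class of all designs, including its logarithmic factor (Theorem 2).
3. Below the threshold, the data can be reduced to a linear model with independent standard normal errors, to which existing procedures apply unchanged (Corollaries 1 and 2).

Section 2 defines the Gaussian experiment and Section 3 states the main theorems. Section 4 turns to testing, Section 5 gives the construction, and Section 6 discusses limitations. Proofs are in the Appendix.

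We write $|\cdot|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for the vector of ones, and $\Pi=I-\mathbf 1\mathbf 1^T/n$. The standard normal density and distribution function are $\varphi$ and $\Phi$. Total variation distance is $\mathrm{TV}$, and $P\approx Q$ means $\mathrm{TV}(P,Q)\to0$. The letter $C$ denotes a constant independent of $n$. We use $e_t$ for a function of the form $Ce^{C|t|}$ and $L$ for a factor of the form $Ce^{C\sqrt{\log n}}$. All three may change from line to line.

## 2 The Non-Parametric Box-Cox Model and Its Gaussian Counterpart

The design is fixed, and $g$ is any increasing homeomorphism from an open interval onto $\mathbb R$. Let $P_{\mu,g}$ be the law of $Y$ in (1). The ranks of $Y$ are those of a $N(\mu,I)$ vector, whatever $g$ is.

For $m\in[-M,M]^n$ put $\varphi_i(t)=\varphi(t-m_i)$ and $f=n^{-1}\sum_i\varphi_i$. These densities lie between $\varphi/e_t$ and $e_t\varphi$. Let $\mathcal H_m$ consist of the locally absolutely continuous functions $\psi$ with $\int\psi'^2f<\infty$. Define
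$$b_m(\psi)=\Big(\int\psi\varphi_i\Big)_{i\le n},\qquad D_m(\psi)=\sum_{i=1}^n\int\big\{(\psi-b_m(\psi)_i)^2+\psi'^2\big\}\varphi_i,$$
and let $D_m(\psi,\omega)$ be the associated bilinear form.

To first order, a change of scale $t\mapsto t+\psi(t)$ moves the means by $b_m(\psi)$, which mimics a change in the regression function. It also distorts the error distributions, and $D_m(\psi)$ is the Fisher information in that distortion. We define a positive semidefinite matrix $W_m$ by comparing the two effects:
$$v^TW_mv=\sup\big\{(v^Tb_m(\omega))^2:\ \omega(0)=0,\ D_m(\omega)\le1\big\}.\tag{2}$$

The Gaussian Poincaré inequality gives
$$n\int\psi'^2f\le D_m(\psi)\le 2n\int\psi'^2f.\tag{3}$$
By the Cauchy–Schwarz inequality, every $\omega$ in (2) therefore satisfies
$$|\omega(t)|\le n^{-1/2}e_t\,\varphi(t)^{-1/2},\qquad |b_m(\omega)_i|\le Cn^{-1/2}.\tag{4}$$
Hence $\operatorname{tr}W_m\le C$, where $C$ depends only on $M$.

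The Gaussian counterpart of (1) is
$$G_\mu=\text{the law of }\Pi y,\qquad y\sim N(\mu,\ I+W_\mu).\tag{5}$$
The centering corresponds to an unknown intercept. For $v\perp\mathbf 1$ the constraint $\omega(0)=0$ in (2) has no effect, so $G_{\mu+c\mathbf 1}=G_\mu$. We write $J_m$ for the Moore–Penrose inverse of $\Pi(I+W_m)\Pi$.

## 3 Asymptotic Equivalence

### 3.1 Assumptions

Let $\mu$ range over a known set $\Theta_n$.

**(A1)** $\Theta_n\subset[-M,M]^n$ for a constant $M$.

**(A2)** For some $\rho_n=o(\sqrt n)$, the set $\Theta_n$ is covered by at most $e^{\rho_n}$ Euclidean balls of radius $\sqrt{\rho_n}$.

Boundedness of the regression function is also assumed by Zhou and Zou (2024b). Our main example is
$$\Theta_n(X,s,M)=\{X\beta:\ \|\beta\|_0\le s,\ \|X\beta\|_\infty\le M\}.$$
This set is covered by $p^s(1+2M\sqrt n)^s$ unit balls. So (A2) holds for every design as soon as $s\log(p\vee n)=o(\sqrt n)$. It also holds for Hölder balls of smoothness above $d/2$ on $[0,1]^d$, with arbitrary design points.

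### 3.2 Main Results

**Theorem 1.** *Under (A1) and (A2) there are Markov kernels $\mathcal K_n$ and $\mathcal L_n$, depending on $\Theta_n$ but not on $\mu$ or $g$, with the following properties.*

*(i) The kernel $\mathcal K_n$ uses only the ranks of $Y$, and*
$$\sup_{\mu\in\Theta_n}\sup_g\ \mathrm{TV}(\mathcal K_nP_{\mu,g},\,G_\mu)\to0.$$

*(ii) There are probability distributions $\varpi_{n,\mu}$ on smooth transformations such that*
$$\sup_{\mu\in\Theta_n}\mathrm{TV}\Big(\mathcal L_nG_\mu,\ \int P_{\mu,g}\,\varpi_{n,\mu}(dg)\Big)\to0.$$

*In particular, the Le Cam distance between the rank experiment and $\{G_\mu:\mu\in\Theta_n\}$ tends to zero.*

**Remark 3.1.** Consider any decision problem about $\mu$ with loss in $[0,1]$. By (i), every risk function in the Gaussian experiment is attained by a rank procedure, up to a uniform $o(1)$. By (ii), for every procedure based on $Y$ there is a Gaussian procedure whose risk is at most the worst-case risk over $g$, plus $o(1)$. The minimax risks thus differ by $o(1)$. The lower bound applies to composite probit tests with any thresholds and weights.

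**Remark 3.2.** Since $\Pi W_0\Pi=0$, Lemma 1 shows that $W_\mu$ can be dropped from (5) if $\sup_{\Theta_n}|\Pi\mu|^2=o(n)$. For such weak signals, under (A1) and (A2), an unknown transformation costs no more than an unknown intercept. Detection boundaries and support recovery thresholds in this range transfer with their exact constants.

**Theorem 2.** *Let $p\ge n^2$ and $\liminf s\log p/\sqrt n>0$. There are designs $X$ with entries $\pm1$ such that*
$$\liminf_{n}\ \inf_{\mathcal K}\ \sup_{\mu\in\Theta_n(X,s,1)}\ \sup_g\ \mathrm{TV}(\mathcal KP_{\mu,g},\,G_\mu)>0.$$
*The infimum is over all kernels, including those that use more than the ranks.*

## 4 Consequences for Hypothesis Testing

In this section $\Theta_n=\Theta_n(X,s,M)$ with $s\log(p\vee n)=o(\sqrt n)$, and $y$ is the output of $\mathcal K_n$. All limits are uniform over $g$ and over $\beta$ with $\|\beta\|_0\le s$ and $\|X\beta\|_\infty\le M$.

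### 4.1 Reduction to the Standard Linear Model

The covariance in (5) depends on $\mu$. We estimate it with the rough pilot $\check m$ of Section 5, which is asymptotically independent of $y$. Choose an $(n-1)\times n$ matrix $O$ with $O\mathbf 1=0$ and $O(I+W_{\check m})O^T=I$. Put $\tilde X=OX$ and $\tilde y=Oy$.

**Corollary 1.** *The law of $(\tilde X,\tilde y)$ is within $o(1)$ in total variation of a law under which*
$$\tilde y\mid\tilde X\ \sim\ N(\tilde X\beta,\ I_{n-1}).$$
*Moreover, $C^{-1}X^T\Pi X\preceq\tilde X^T\tilde X\preceq X^T\Pi X$, and $\tilde X^T\tilde X$ lies between $(1\pm o_P(1))X^TJ_\mu X$ in the Loewner order.*

**Remark 4.1.** Every guarantee on a bounded loss in the fixed-design normal linear model now holds in (1), up to $o(1)$. For instance, suppose $n>2p$ and $\Pi X$ has rank $p$. Then the knockoff+ filter with target $q$, applied to $(\tilde X,\tilde y)$, has false discovery rate at most $q+o(1)$. Guarantees conditional on an event of vanishing probability need not transfer.

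### 4.2 Linear Hypotheses without a Minimal Signal Condition

Consider $H_0:\mathbf C\beta=\mathbf t$ with $r$ restrictions. The following are the usual design conditions for the debiased Lasso in the linear model.

**(A3)** The columns of $X$ have norm at most $\sqrt n$. Also, $|\Pi Xv|^2\ge C^{-1}n|v_S|^2$ whenever $S$ has at most $s$ elements and $\|v_{S^c}\|_1\le3\|v_S\|_1$.

**(A4)** There is a fixed $n\times r$ matrix $U$ of rank $r$, with $U^T\mathbf 1=0$, such that the largest column norm of $(U^TU)^{-1/2}(U^TX-\mathbf C)$ is $o\big(s^{-1}\sqrt{n/\log(p\vee n)}\big)$.

Let $\hat\beta$ minimize $|\tilde y-\tilde X\beta|^2/(2n)+4\sqrt{\log(p\vee n)/n}\,\|\beta\|_1$, and put
$$\hat{\mathbf t}=\mathbf C\hat\beta+U^T(y-X\hat\beta),\qquad V=U^T(I+W_{\check m})U.$$

**Corollary 2.** *Assume in addition (A3) and (A4). On a suitable probability space, $V^{-1/2}(\hat{\mathbf t}-\mathbf C\beta)$ is within Euclidean distance $o_P(1)$ of a $N(0,I_r)$ vector. The test that compares $(\hat{\mathbf t}-\mathbf t)^TV^{-1}(\hat{\mathbf t}-\mathbf t)$ with the $(1-\alpha)$-quantile of $\chi^2_r$ has null rejection probability tending to $\alpha$. The number $r$ may diverge.*

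**Remark 4.2.** Suppose a selector returns a fixed set $\mathcal A\supset\operatorname{supp}\beta$ with probability tending to one, as under the assumptions of Zhou and Zou (2024b). Running our construction on the selected columns then agrees, with probability tending to one, with running it on $X_{\mathcal A}$. In that case Corollary 1 needs only $(\#\mathcal A)\log n=o(\sqrt n)$, with no further restriction on $p$.

## 5 Construction of the Kernel

### 5.1 The Local Kernel

Fix a center $m\in[-M,M]^n$. For $\delta\in\mathbb R^n$, let $\psi_\delta$ minimize over $\mathcal H_m$ the functional
$$\sum_i\int\{(\delta_i+\psi)^2+\psi'^2\}\varphi_i=|\delta+b_m(\psi)|^2+D_m(\psi).\tag{6}$$
This is the least favorable direction of semiparametric theory (Bickel and Ritov, 1997). It is linear in $\delta$.

Let $\omega_1,\dots,\omega_K$ be $D_m$-orthonormal smooth functions that are bounded and have bounded first derivatives. Put
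$$S_i\omega(t)=(t-m_i)\omega(t)-\omega'(t),\qquad u_i(t)=\big(\omega_k(t)-b_m(\omega_k)_i\big)_{k\le K},\qquad \xi(z)=\sum_iS_iu_i(z_i).$$
Let $\Psi$ be the time-$\pi/2$ map of the system
$$\dot z_i=x^Tu_i(z_i),\qquad \dot x=-\xi(z),\qquad (z,x)\in\mathbb R^n\times\mathbb R^K.\tag{7}$$
The vector field has at most linear growth, so $\Psi$ is a diffeomorphism.

System (7) is a version of the Nosé–Hoover thermostat of molecular dynamics (Nosé, 1984; Hoover, 1985). We use a quarter turn of it to move the non-Gaussian distortion of the sample into the auxiliary variable $x$.

**Algorithm 1** (input: a center $m$ and a rank vector).

1. Take a $D_m$-orthonormal basis $\omega_1,\dots,\omega_K$ of $\{\psi_\delta-\psi_\delta(0):\delta\in\mathbb R^n\}$. Let $A$ have columns $b_m(\omega_k)$.
2. Draw $z^*$ from $N(m,I)$ conditioned on having the given ranks. Independently draw $x^*\sim N(0,I_K)$.
3. Compute $(z,x)=\Psi^{-1}(z^*,x^*)$ and return $\Pi(z-Ax)$.

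### 5.2 The Global Kernel

A constant shift of $\mu$ is absorbed by $g$ and does not change $G_\mu$. After doubling $M$, we may therefore assume that $\Theta_n$ and the set $\mathcal N$ of centers in (A2) lie in $\mathbf 1^\perp\cap[-M,M]^n$. We may also assume $\rho=\rho_n\ge\log n$. We use two pilot estimators with values in $\mathcal N$.

**Accurate pilot.** Given the ranks within a subsample, let $c_i$ indicate that observation $i$ lies in its upper half. Minimize $\sum_i\{c_i-\Phi(m_i-t)\}^2$, summed over the subsample, over $m\in\mathcal N$ and $t\in\mathcal T=n^{-3}\mathbb Z\cap[-M-1,M+1]$. Return the minimizing $m$.

**Rough pilot.** Given $y\in\mathbb R^n$, draw $\check m$ with probabilities
$$\pi_y(m)\propto\exp\{-|y-m|^2/(2\sqrt n)\}.$$
This is an exponential mechanism in the sense of McSherry and Talwar (2007). At this temperature $\check m$ is consistent, yet asymptotically independent of $y$.

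**Algorithm 2** (the kernel $\mathcal K_n$).

1. Draw independent uniform signs $\sigma_i$. Let $I_1=\{i:\sigma_i=1\}$, $I_2=\{i:\sigma_i=-1\}$ and $\Sigma=\operatorname{diag}(\sigma)$.
2. Compute the accurate pilot from the ranks within $I_1$. With its restriction to $I_2$ as center, apply Algorithm 1 to the ranks within $I_2$. Call the output $y^2$.
3. Compute the accurate pilot from the ranks of $y^2$. With its restriction to $I_1$ as center, apply Algorithm 1 to the ranks within $I_1$. Call the output $y^1$, and assemble $y^1,y^2$ into $\bar y\in\mathbb R^n$.
4. Draw $\check m\sim\pi_{\bar y}$. Sort the indices by $\check m_i$ and cut them into $N_n=\lceil(\sqrt n/\rho)^{1/2}\rceil$ consecutive blocks whose sizes differ by at most one. Let $P_0$ be the projection that averages within blocks, and let $P=\Sigma P_0\Sigma$.
5. Draw $\varepsilon'\sim N(0,I)$ and return $\Pi\{(I-P)\bar y+P(\check m+\varepsilon')\}$.

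Steps 2 and 3 follow the two-stage localization of Nussbaum (1996). Steps 4 and 5 remove the extra noise caused by ranking the halves separately.

## 6 Discussion

For bounded signals and $s\log(p\vee n)=o(\sqrt n)$, Theorem 1 reduces both the validity and the optimality of inference in (1) to questions about a Gaussian vector. Theorem 2 shows that this reduction cannot be extended to larger sparsity for all designs. It does not rule out valid tests of particular hypotheses beyond the threshold.

Two limitations remain. First, (A1) excludes Gaussian designs with a fixed nonzero $\beta$, for which $\|\mu\|_\infty$ grows like $\sqrt{\log n}$. Second, the kernel is explicit but its pilots search over a net, and we make no claim about running time or finite-sample accuracy. By Lemma 6, Algorithm 1 accepts any bounded independent pilot with $|m-\mu|^2=o(\sqrt n)$. Pairing it with a penalized composite probit fit on held-out data is a natural route to a practical version.

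## A Appendix

Limits are taken along arbitrary sequences of parameters satisfying the stated conditions, which gives uniformity. We put $T=3\sqrt{\log n}$ and use two standard facts.

- **(F1)** For positive semidefinite $W,W'$, we have $\mathrm{TV}\{N(v,I+W),N(v',I+W')\}\le C(|v-v'|+|W-W'|)$.
- **(F2)** If $v$ is independent of $\varepsilon\sim N(0,I)$ and $|v|=O_P(1)$, then the law of $\mu+\varepsilon+v$ is contiguous to $N(\mu,I)$.

### A.1 Lemmas

Fix linearly independent functions $\chi_1,\chi_2,\dots$ with $\chi_k(0)=0$, whose derivatives lie in $C_c^\infty(\mathbb R)$ and span a dense subspace of $L^2(\mathbb R)$. For given $K$ define
$$B_m=n^{-1/2}\big(b_m(\chi_1),\dots,b_m(\chi_K)\big),\qquad \Gamma_m=n^{-1}\big(D_m(\chi_k,\chi_l)\big)_{k,l\le K},\qquad W_m^K=B_m\Gamma_m^{-1}B_m^T.$$

**Lemma 1.** *Let $m,m'\in[-M,M]^n$. As $K\to\infty$, $\epsilon_K:=\sup_{n,m}|W_m-W_m^K|\to0$. For fixed $K$, the matrices $B_m,\Gamma_m,\Gamma_m^{-1}$ are bounded, and*
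$$|B_m-B_{m'}|+|\Gamma_m-\Gamma_{m'}|\le C_K|m-m'|/\sqrt n.$$
*Consequently $|W_m-W_{m'}|\to0$ whenever $|m-m'|=o(\sqrt n)$.*

*Proof.* Row $i$ of $\sqrt nB_m$ and the $i$th summand of $n\Gamma_m$ are bounded Lipschitz functions of $m_i$. The lower bound on $\Gamma_m$ follows from (3), the bound $f\ge\varphi/e_t$ and linear independence. It remains to show that $\epsilon_K\to0$.

The matrix $W_m-W_m^K$ is positive semidefinite, and it is given by (2) with $\omega$ restricted to be $D_m$-orthogonal to $\chi_1,\dots,\chi_K$. Its Frobenius norm is at most its trace. Suppose $\epsilon_K\not\to0$. Then, along a sequence $K\to\infty$, there are $n,m,i$ and functions $\omega_K$ orthogonal to $\chi_1,\dots,\chi_K$ with
$$\omega_K(0)=0,\qquad D_m(\omega_K)\le n,\qquad |b_m(\omega_K)_i|\ge\epsilon>0.$$

Pass to a subsequence along which $m_i\to u$, the empirical distribution of $m$ converges weakly to some $\nu$, and $\omega_K'$ converges weakly in $L^2$ on compact sets. Then $\omega_K$ converges pointwise to some $\omega$ with $\omega(0)=0$. Define $f_\nu$ and $D_\nu$ like $f$ and $D_m/n$, averaging over $\nu$ instead of over $m_1,\dots,m_n$.

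Lower semicontinuity gives $\int\omega'^2f_\nu\le1$. By (4), $|\omega_K|\le e_t\varphi^{-1/2}$. Dominated and weak convergence then give $D_\nu(\omega,\chi_k)=0$ for all $k$, and $|\int\omega\,\varphi(\cdot-u)|\ge\epsilon$. But the $\chi_k'$ span a dense subspace of $L^2(f_\nu)$, so the analogue of (3) forces $\omega=0$. This is a contradiction. ∎

**Lemma 2.** *Put $\bar m(t)=\sum_im_i\varphi_i/\sum_i\varphi_i$ and $\bar\delta(t)=\sum_i\delta_i\varphi_i/\sum_i\varphi_i$. The minimizer $\psi=\psi_\delta$ of (6) is smooth and solves*
$$\psi''-(t-\bar m)\psi'-\psi=\bar\delta.\tag{8}$$
*Moreover, $|\psi|+|\psi'|\le C\|\delta\|_\infty$, and $|\psi^{(j)}(t)|\le e_t|\delta|/\sqrt n$ for $0\le j\le3$.*

*Proof.* The space $\mathcal H_m$ is a Hilbert space with squared norm $\int(\psi^2+\psi'^2)f$. So the minimizer exists, is unique, and satisfies
$$\int(\psi\omega+\psi'\omega')f=-\int\bar\delta\,\omega f\qquad(\omega\in\mathcal H_m).$$
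Since $f'/f=-(t-\bar m)$, this gives smoothness and (8). We also have $|\bar m|\le M$, $|\bar m'|\le M^2$ and $|\bar\delta|\le\|\delta\|_\infty$. Because $\varphi_i/\varphi_j\le Ce^{2M|t|}$,
$$|\bar\delta|+|\bar\delta'|\le C\cosh(2Mt)\,|\delta|/\sqrt n.$$

Take either $w=\|\delta\|_\infty$ or $w=C\{\cosh(2Mt)+C\}|\delta|/\sqrt n$ with $C$ large. In both cases $w-w''+(t-\bar m)w'\ge|\bar\delta|$. Testing the weak equation with $(\pm\psi-w)_+$ shows that $|\psi|\le w$.

Next, $(f\psi')'=(\psi+\bar\delta)f$. The limits of $f\psi'$ at $\pm\infty$ vanish because $\int\psi'^2f<\infty$. Hence
$$f(t)\psi'(t)=-\int_t^\infty(\psi+\bar\delta)f.$$
For $t,v\ge0$ we have $f(t+v)\le f(t)e^{Mv-v^2/2}$, which gives both bounds on $\psi'(t)$. The case $t<0$ is symmetric. The bounds on $\psi''$ and $\psi'''$ follow from (8). ∎

Call a pair $(\delta,\psi)$ *admissible* if $\psi$ is smooth and, for some $\kappa=o(n^{-1/4})$,
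$$\|\delta\|_\infty+|\psi|+|\psi'|\le C,\qquad|\delta|\le\kappa\sqrt n,\qquad|\psi^{(j)}(t)|\le\kappa e_t\quad(0\le j\le3).$$
Put $b=b_m(\psi)$ and $d_i=|\delta_i|+\kappa$. Then $|b_i|\le C\kappa$, $\sum d_i\le2n\kappa$ and $\sum d_i^2\le4n\kappa^2$.

For $a,a'\in[0,1]$, let $Q_{a,a'}$ be the product law with marginal densities
$$q_i\propto\varphi_ie^{\ell_i},\qquad\ell_i=S_i(\delta_i+a\psi+a'b_i).$$
Thus $Q_{0,0}=N(m+\delta,I)$ and $Q_{0,1}=N(m+\delta+b,I)$. Write $Q=Q_{1,0}$. Admissibility gives
$$|\ell_i|\le\min\{C(1+|t|),\,d_ie_t\},\qquad|\ell_i'-\delta_i|+|\ell_i''|\le\kappa e_t,\tag{9}$$
and therefore
$$\varphi/e_t\le q_i\le e_t\varphi,\qquad|q_i-\varphi_i|\le d_ie_t\varphi.\tag{10}$$

**Lemma 3.** *Let $v$ be a smooth vector field of at most linear growth, with flow $F_\tau$. Let $p_\tau$ be probability densities that are jointly $C^1$ in time and space. The total variation distance between $p_{\tau_1}$ and the image of $p_0$ under $F_{\tau_1}$ is at most*
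$$\int_0^{\tau_1}\|\partial_\tau p_\tau+\operatorname{div}(p_\tau v)\|_{L^1}\,d\tau.$$

*Proof.* By Liouville's formula, the time derivative of $p_\tau(F_\tau z)\det\nabla F_\tau(z)$ is $\{\partial_\tau p_\tau+\operatorname{div}(p_\tau v)\}(F_\tau z)\det\nabla F_\tau(z)$. Integrate its absolute value in $\tau$ and $z$, and change variables. ∎

**Lemma 4.** *Let $(\delta,\psi)$ be admissible.*

*(a) Let $h_\psi$ be the time-one map of $\dot t=\psi(t)$, an increasing diffeomorphism of $\mathbb R$. Applied coordinatewise, it maps $N(m+\delta,I)$ to a law $\approx Q$.*

*(b) Suppose $\psi=\sum_{k\le K}\theta_k\omega_k+\text{const}$, with $\omega_k$ as in Section 5.1 and $K$ arbitrary. Then $\Psi$ maps $N(m+\delta+b,I)\otimes N(\theta,I_K)$ to a law $\approx Q\otimes N(0,I_K)$.*

*Proof.* We apply Lemma 3. In both parts the residual $\{\partial_\tau p_\tau+\operatorname{div}(p_\tau v)\}/p_\tau$ has mean zero under $p_\tau$, by the Gaussian decay in (10).

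(a) Take $p_\tau=Q_{\tau,0}$ and $v(z)=(\psi(z_i))_i$. Then
$$\partial_\tau\log p_\tau=\sum_iS_i\psi(z_i)-\text{const},\qquad \frac{\operatorname{div}(p_\tau v)}{p_\tau}=\sum_i(\psi\ell_i'-S_i\psi)(z_i).$$
So the residual is $\sum_i(\psi\ell_i')(z_i)$ minus its mean. Its variance is at most $C\kappa^2\sum d_i^2\le Cn\kappa^4\to0$.

(b) Put $a=\sin\tau$, $c=\cos\tau$ and $p_\tau=Q_{a,1-a}\otimes N(c\theta,I_K)$. Write $\tilde x=x-c\theta$ and $H=\sum_iu_i(z_i)\ell_i'(z_i)$. Since $\psi-b_i=\theta^Tu_i$, the field $v$ in (7) gives
$$\partial_\tau\log p_\tau=c\,\theta^T\xi-a\,\theta^T\tilde x-\text{const},\qquad \frac{\operatorname{div}(p_\tau v)}{p_\tau}=-x^T\xi+x^TH+\tilde x^T\xi.$$
The terms in $\xi$ cancel, and the residual equals
$$\tilde x^T(H-a\theta)+c\,\theta^T(H-\mathbb EH).$$
As in (a), $\operatorname{Var}(\theta^TH)\le Cn\kappa^4$. Since $\tilde x$ is standard normal and independent of $H$, it remains to show that $\mathbb E|H-a\theta|\to0$.

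The identity $(S_iw)'=w+S_i(w')$ and Gaussian integration by parts give
$$\sum_i\int u_i\ell_i'\varphi_i=a\big(D_m(\omega_k,\psi)\big)_{k\le K}=a\theta.$$
Applying (4) to unit linear combinations of the $\omega_k$ gives $|u_i(t)|\le n^{-1/2}e_t\varphi^{-1/2}$, whatever $K$ is. So by (9) and (10),
$$|\mathbb EH-a\theta|\le n^{-1/2}\sum_id_i^2\int e_t\varphi^{1/2}\le C\sqrt n\kappa^2\to0.$$
Finally, splitting each summand of $H$ at $|z_i|=T$ gives
$$\mathbb E|H-\mathbb EH|\le\Big(\sum_i\int_{|t|\le T}|u_i|^2\ell_i'^2q_i\Big)^{1/2}+2\sum_i\int_{|t|>T}|u_i||\ell_i'|q_i\le L\kappa+L\kappa n^{-7/4}\to0.$$
All bounds are uniform in $\tau$. ∎

**Lemma 5.** *Let $(\delta,\psi_\delta)$ be admissible and $Z\sim Q$. Draw $z^*$ from $N(m,I)$ conditioned on having the same rank vector $R$ as $Z$. Then the law of $z^*$ is $\approx Q$.*

*Proof.* Here $\ell_i'=\delta_i+\psi+(t-m_i)\psi'-\psi''$, so (8) says that $\sum_i\ell_i'\varphi_i=0$. By (9) and (10),
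$$\Big|\sum_i\ell_i'q_i\Big|\le n\kappa^2e_t\varphi.\tag{11}$$
Let $F_i$ be the distribution function of $q_i$. Put $\bar q=n^{-1}\sum q_i$, $F=n^{-1}\sum F_i$, $w=\min(F,1-F)$ and $z_i^0=F^{-1}\{R_i/(n+1)\}$.

**Step 1.** By an expansion in the style of Chernoff and Savage (1958), we show that
$$|Z-z^0|^2=O_P(L),\qquad\sum_i\ell_i'(Z_i)(z_i^0-Z_i)=o_P(1).\tag{12}$$

The functions $q_i$, $\bar q$ and $w$ all lie between $\varphi/e_t$ and $e_t\varphi$, and $|\bar q'|\le e_t\bar q$. With probability tending to one, all $Z_i$ and $z_i^0$ therefore lie in $[-T,T]$. For $|t|\le T$, the first two derivatives of $F^{-1}$ at $F(t)$ are bounded by $L/w(t)$ and $L/w(t)^2$.

We have $R_i/(n+1)-F(Z_i)=\Delta_i+O(1/n)$, where
$$\Delta_i=\frac1n\sum_{j\ne i}\big\{1(Z_j\le Z_i)-F_j(Z_i)\big\}.$$
Given $Z_i$, this has mean zero and variance at most $w(Z_i)/n$. Put $w_0=(\log n)^2/n$. By Bernstein's inequality, with probability tending to one,
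$$|\Delta_i|\le C\{w(Z_i)\log n/n\}^{1/2}=o(w(Z_i))\quad\text{for all }i\text{ with }w(Z_i)\ge w_0.$$
Use Taylor's formula for these indices, and $|z_i^0-Z_i|\le2T$ for the others. With $r_i=1/\{n(w(Z_i)\vee w_0)\}$, this gives
$$(z_i^0-Z_i)^2+\Big|z_i^0-Z_i-\frac{1\{w(Z_i)\ge w_0\}\Delta_i}{\bar q(Z_i)}\Big|\le Lr_i.$$
Now $\mathbb Er_i\le n^{-1}\int_{-T}^Tq_i/w+\mathbb P(|Z_i|>T)\le L/n$. This proves the first claim in (12). It also shows that the sum in (12) equals $\sum_ik_i(Z_i)\Delta_i+O_P(L\kappa)$, where $k_i=1\{w\ge w_0\}\ell_i'/\bar q$.

The function $k_i$ vanishes outside $[-T,T]$ and satisfies $|k_i|\le Ld_i/\varphi$. Apply Hoeffding's decomposition to the double sum $\sum_ik_i(Z_i)\Delta_i$, whose $(i,j)$ term has mean zero given $Z_i$. The degenerate part has second moment at most
$$\frac2n\sum_i\int k_i^2\,w\,q_i\le L\kappa^2.$$
The linear part is
$$\frac1n\sum_j\int\sum_{i\ne j}k_i(t)q_i(t)\{1(Z_j\le t)-F_j(t)\}\,dt.$$
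Including the terms $i=j$ changes it by at most $L\kappa$. After that change, (11) bounds its expected absolute value by $\int n\kappa^2e_t\sqrt{w/n}\le C\sqrt n\kappa^2\to0$. This proves (12).

**Step 2.** Let $\tilde\ell_i$ be the $C^1$ function that equals $\ell_i$ on $[-T,T]$ and is affine on each side. Put $\Lambda(z)=\sum\tilde\ell_i(z_i)$ and $\tilde Q\propto e^\Lambda N(m,I)$.

By (9), $|\tilde\ell_i|\le C(1+|t|)$. Hence $Q$ and $\tilde Q$ both give mass $1-o(1)$ to $[-T,T]^n$, where they are proportional. So $\tilde Q\approx Q$, and (12) also holds under $\tilde Q$.

The Hessian of $\Lambda$ has operator norm at most $\epsilon=L\kappa$. Thus, with $\lambda(z)=\nabla\Lambda(z^0)^T(z-z^0)$,
$$|\Lambda(z)-\Lambda(z^0)|\le|\lambda(z)|+\epsilon|z-z^0|^2.$$
By (12), both terms on the right are $o_P(1)$ at $z=Z$. So there are $\eta\to0$ and a set of rank vectors $R$, of probability tending to one, for which the conditional law $\tilde Q_R$ gives mass at least $3/4$ to
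$$\{|\lambda|\le\eta,\ \sqrt\epsilon\,|z-z^0|\le\eta\}.$$

The law $\tilde Q_R$ lives on a convex cone, and its potential has Hessian at least $I/2$. Borell's (1974) lemma for log-concave laws and Gaussian concentration for uniformly log-concave laws (Ledoux, 2001) give, for $v\ge0$,
$$\tilde Q_R(|\lambda|>\eta v)\le Ce^{-v/C},\qquad\tilde Q_R\big(|z-z^0|>\eta/\sqrt\epsilon+v\big)\le Ce^{-v^2/C}.$$
It follows that $\int|e^{\Lambda(z^0)-\Lambda}-1|\,d\tilde Q_R\to0$, uniformly over these $R$. The conditional law of $N(m,I)$ given $R$ is proportional to $e^{-\Lambda}\tilde Q_R$, so it is $\approx\tilde Q_R$. Averaging over $R$ completes the proof. ∎

**Lemma 6.** *Let $m,\mu\in[-M,M]^n$ with $|m-\mu|^2=o(\sqrt n)$. Applied to the ranks of a $N(\mu,I)$ vector, Algorithm 1 has output law $\approx G_\mu$.*

*Proof.* Put $\delta=\mu-m$. By Lemma 2, $(\delta,\psi_\delta)$ is admissible and the basis in Algorithm 1 has the required regularity. Since $h_\psi$ preserves ranks, Lemmas 4(a) and 5 show that $z^*$ has law $\approx Q$. By Lemma 4(b), $(z,x)$ has law $\approx N(\mu+b,I)\otimes N(\theta,I_K)$. Since $\Pi b=\Pi A\theta$, the output law is $\approx\Pi N(\mu,I+AA^T)$.

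By Lemma 1 and (F1), it remains to check that $\Pi AA^T\Pi=\Pi W_m\Pi$. For arbitrary $\delta$, put $\gamma=\delta+b_m(\psi_\delta)$. The first-order condition for (6) is
$$D_m(\psi_\delta,\omega)=-\gamma^Tb_m(\omega)\qquad(\omega\in\mathcal H_m).$$
Taking $\omega=1$ gives $\gamma\perp\mathbf 1$. If $\gamma=0$, then $\psi_\delta$ is constant, and hence so is $\delta$. The linear map $\delta\mapsto\gamma$ is therefore onto $\mathbf 1^\perp$. For each $\gamma\perp\mathbf 1$, the display shows that the supremum in (2) is attained in the span of the $\omega_k$. There it equals $|A^T\gamma|^2$. ∎

The next two lemmas use the normalization of Section 5.2, with $\mu\in\Theta_n$.

**Lemma 7.** *Let $Z\sim N(\mu,I)$ be independent of $\sigma$. The accurate pilot $\hat m$ computed from the ranks of $Z_{I_j}$ satisfies $|\hat m-\mu|^2\le C\rho$ with probability tending to one.*

*Proof.* With probability tending to one, the middle order statistics of $Z_{I_j}$ lie in $(-M-1,M+1)$, and no two $Z_i$ are within $n^{-3}$ of each other. Then $c_i=1(Z_i>t)$ on $I_j$ for some $t\in\mathcal T$.

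For fixed $t,t'\in\mathcal T$ and $m\in\mathcal N$, put $v_i=\Phi(\mu_i-t)$ and $v_i'=\Phi(m_i-t')$. The variables
$$1(i\in I_j)\big[\{1(Z_i>t)-v_i'\}^2-\{1(Z_i>t)-v_i\}^2\big]$$
are independent, are bounded by $2|v_i-v_i'|$, and have means $(v_i-v_i')^2/2$. There are at most $e^{C\rho}$ triples $(t,t',m)$. By Bernstein's inequality, with probability tending to one, every such sum is within $|v-v'|^2/4+C\rho$ of $|v-v'|^2/2$.

Compare the minimizer $(\hat m,\hat t)$ with $(m_0,t)$, where $m_0\in\mathcal N$ and $|m_0-\mu|^2\le\rho$. This gives $|v-v'|^2\le C\rho$ at the minimizer. Since $\varphi$ is bounded below on compact sets, $|\hat m-\mu-(\hat t-t)\mathbf 1|^2\le C\rho$. The claim follows because $\hat m-\mu\perp\mathbf 1$. ∎

**Lemma 8.** *Let $y=\mu+\varepsilon+v$, where $\varepsilon\sim N(0,I)$, $|v|=O_P(1)$, and $v$ may depend on $\varepsilon$. Then*
$$\mathrm{TV}(\pi_y,\pi_\mu)=o_P(1),\qquad\sum_m\pi_\mu(m)|m-\mu|^2\le4\rho\sqrt n=o(n).$$
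*Thus, at a cost of $o(1)$ in total variation, $\check m\sim\pi_y$ may be replaced by a draw from $\pi_\mu$ that is independent of all earlier variables.*

*Proof.* Put $\eta=n^{-1/2}$ and $r_m=|m-\mu|$. By (A2),
$$\sum_m\pi_\mu(m)e^{\eta r_m^2/2}\le e^{\rho+\eta\rho/2}\le e^{2\rho}.\tag{13}$$
Jensen's inequality gives the second claim.

We have $\pi_y(m)\propto\pi_\mu(m)\exp\{\eta(\varepsilon+v)^T(m-\mu)\}$. On the event $|v|\le a$, the exponent is bounded in absolute value by $E_m=\eta|\varepsilon^T(m-\mu)|+a\eta r_m$. For every $\epsilon>0$,
$$\mathbb Ee^{E_m}\le\exp\{(a+1)\eta r_m+\eta^2r_m^2/2\}\le\exp(\epsilon+C_{a,\epsilon}\eta^2r_m^2).$$
By (13) and Jensen's inequality, for large $n$ the $\pi_\mu$-average of the right side is at most $\exp(\epsilon+4C_{a,\epsilon}\eta\rho)$. Since $\eta\rho\to0$ and $\epsilon$ is arbitrary, $\mathbb E\sum_m\pi_\mu(m)(e^{E_m}-1)\to0$. Letting $a\to\infty$ proves the first claim. ∎

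### A.2 Proof of Theorem 1(i)

**Step 1: The two halves.** Given $\sigma$, the first accurate pilot is independent of the ranks within $I_2$. By Lemmas 6 and 7 we may assume, at a cost of $o(1)$, that given $\sigma$ the vector $y^2$ has law $G_{\mu_{I_2}}$ and is independent of the ranks within $I_1$.

Since $\operatorname{tr}W\le C$, (F2) shows that Lemma 7 also applies to the ranks of $y^2$. A second use of Lemma 6 lets us assume that, given $\sigma$, the vectors $y^j\sim G_{\mu_{I_j}}$ are independent.

**Step 2: A common representation.** Fix $K$, which enters only the analysis, and write $B=B_\mu$ and $\Gamma=\Gamma_\mu$. At a cost of $C\epsilon_K$, replace $W_{\mu_{I_j}}$ by
$$W^K_{\mu_{I_j}}=B^{(j)}(\Gamma^{(j)})^{-1}B^{(j)T}.$$
Here $B^{(j)}$ consists of the rows of $B$ in $I_j$, and $\Gamma^{(j)}$ is the part of the sum defining $\Gamma$ that comes from $I_j$. Chebyshev's inequality gives $\Gamma^{(j)}=\Gamma/2+o_P(1)$. By (F1) we may therefore assume that
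$$\bar y=\mu+\varepsilon+B\zeta+\Sigma B\zeta'+c\mathbf 1+c'\sigma.$$
In this representation $\varepsilon\sim N(0,I)$, $\zeta,\zeta'\sim N(0,\Gamma^{-1})$ and $\sigma$ are independent. The scalars $c,c'$ center the two halves, and they are $O_P(n^{-1/2})$ because $\mu\perp\mathbf 1$. By Lemma 8, we may take $\check m\sim\pi_\mu$ independent of all these variables.

**Step 3: Merging.** Since $P\sigma=\sigma$, the output of Algorithm 2 is
$$\Pi\big[\mu+B\zeta+\{(I-P)\varepsilon+P\varepsilon'\}+v_1+v_2\big],$$
where
$$v_1=P(\check m-\mu-B\zeta-c\mathbf 1),\qquad v_2=\Sigma(I-P_0)B\zeta'.$$
For any $v$ that does not depend on $\sigma$,
$$\mathbb E_\sigma|Pv|^2=\sum_i(P_0)_{ii}v_i^2\le2N_n|v|^2/n.$$
Apply this to $\check m-\mu$, $B\zeta$ and $\mathbf 1$. It gives $|v_1|^2=O_P(N_n\rho/\sqrt n)=o_P(1)$.

Row $i$ of $\sqrt nB_{\check m}$ is a Lipschitz function of $\check m_i$, and the ranges of $\check m$ over the blocks sum to at most $2M$. Hence $|(I-P_0)B_{\check m}|^2\le C_K/N_n\to0$. Lemma 1 gives $|B-B_{\check m}|=o_P(1)$, so $|v_2|=o_P(1)$.

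The vector $v_1$ lies in the range of $P$. Conditioning on everything except $\varepsilon'$, we may thus delete it at a cost of $o(1)$. The term in braces is $N(0,I)$ and is independent of $(\sigma,\check m,\zeta,\zeta')$, so we may then delete $v_2$ as well.

What remains has law $\Pi N(\mu,I+W_\mu^K)$. The total error is at most $C\epsilon_K+o(1)$, and $K$ is arbitrary. ∎

### A.3 Proof of Theorem 1(ii)

Fix $K$ and $\tau>0$, and keep the notation $B=B_\mu$ and $\Gamma=\Gamma_\mu$. We construct a kernel with error at most $C\epsilon_K+C_K/\tau+o(1)$, uniformly in $\mu$. A diagonal choice of $K$ and $\tau$ then proves the claim.

**Step 1: Introducing a random transformation.** Add an independent $N(0,\mathbf 1\mathbf 1^T/n)$ vector to the observation from $G_\mu$. At a cost of $C\epsilon_K$, the result is
$$y=\mu+\varepsilon+\Pi B\zeta,\qquad\zeta\sim N(0,\Gamma^{-1}).$$
Draw $\check m\sim\pi_y$, $x\sim N(0,\tau^2I_K)$ and $x'\sim N(0,\Gamma_{\check m}^{-1})$. Form
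$$z=y+\Pi B_{\check m}x,\qquad x^1=x+x',\qquad x^2=x-x'.$$
By Lemmas 1 and 8, replacing $\check m$ by $\mu$ changes the law of $(z,x^1,x^2)$ by $o(1)$.

Put $\theta=x+\zeta$. The law of $(\theta,\zeta)$ is within $C_K/\tau$ of $N(0,\tau^2I_K)\otimes N(0,\Gamma^{-1})$. Under this product law, given $\theta$, the variables
$$z\sim N(\mu+\Pi B\theta,I),\qquad x^1,x^2\sim N(\theta,2\Gamma^{-1})$$
are independent.

Let $\psi=n^{-1/2}\sum_k\theta_k\chi_k+c$, where the constant $c$ is chosen so that $b_\mu(\psi)=\Pi B\theta$. For fixed $\theta$, the function $\psi$ and its first three derivatives are uniformly $O(n^{-1/2})$. By dominated convergence, it suffices to find a kernel, not depending on $(\mu,\theta)$, that maps $(z,x^1,x^2)$ to a law $\approx P_{\mu,h_\psi^{-1}}$ for each fixed $\theta$.

**Step 2: One half.** Draw signs $\sigma$ as before, and let $m\in\mathcal N$ satisfy $|m-\mu|^2\le C\rho$. Restrict all vectors to $I_j$, so that $(\mu-m,\psi)$ is admissible. Put
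$$\hat\Gamma=n^{-1}\big(D_{m_{I_j}}(\chi_k,\chi_l)\big)_{k,l\le K}=\Gamma/2+o_P(1).$$
The components of $(n\hat\Gamma)^{-1/2}(\chi_1,\dots,\chi_K)^T$ are orthonormal, and in this basis $\psi$ has coordinates $\hat\Gamma^{1/2}\theta$, up to an additive constant.

Apply the corresponding map $\Psi$ to $(z_{I_j},\hat\Gamma^{1/2}x^j)$ and keep the first component. By Lemma 1, $|b_m(\psi)-b_\mu(\psi)|\to0$. So the input has law
$$\approx N(\mu+b_m(\psi),I)\otimes N(\hat\Gamma^{1/2}\theta,I_K).$$
By both parts of Lemma 4, the output law is $\approx$ that of $h_\psi(Z_{I_j})$, where $Z\sim N(\mu,I)$. The map $h_\psi$ depends on neither $m$ nor $j$.

**Step 3: Both halves.** Compute the accurate pilot from the ranks of $z_{I_1}$. It satisfies the bound of Lemma 7, by (F2). Use it as the center to transform $(z_{I_2},x^2)$. At a cost of $o(1)$, the output is $h_\psi(Z_{I_2})$ and, given $\sigma$, is independent of $(z_{I_1},x^1)$.

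The ranks of this output are those of $Z_{I_2}$, so they give a second accurate pilot. Use it to transform $(z_{I_1},x^1)$. The assembled vector has law $\approx$ that of $h_\psi(Z)$, which is $P_{\mu,h_\psi^{-1}}$. We take $\varpi_{n,\mu}$ to be the law of $h_\psi^{-1}$ under $\theta\sim N(0,\tau^2I_K)$.

The ranks have the same law under every $P_{\mu,g}$. Hence (i) and (ii) give the assertion about the Le Cam distance. ∎

### A.4 Proof of Theorem 2

We use a second-moment argument of the kind used by Ingster, Tsybakov and Verzelen (2010) for an unknown variance.

By reducing $s$, we may assume $s\le\sqrt n$ and $s\log p\ge c\sqrt n$ for a constant $c>0$. Put $q=\lfloor p/s\rfloor$ and $a^2=\eta/\sqrt n$, where $\eta\in(0,1]$ is a small constant. Draw $\beta$ by choosing one coordinate uniformly from each of $s$ disjoint blocks of size $q$ and giving it the value $a/\sqrt s$. Let $X$ have independent uniform $\pm1$ entries. Then $\|X\beta\|_\infty\le a\sqrt s\le1$.

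Let $\bar P_X$ be the mixture of $N(X\beta,I)$ over $\beta$. Let $\bar f$ be the density of $(X\beta)_1+\varepsilon_1$ averaged over $X$, which does not depend on $\beta$.

Take two independent draws of $\beta$. They share $j\sim\mathrm{Bin}(s,1/q)$ coordinates. Let $u$ be the contribution of the shared coordinates to $(X\beta)_1$, and let $f_u$ be the conditional density of $(X\beta)_1+\varepsilon_1$ given that contribution. Independence of the rows gives
$$1+\mathbb E_X\chi^2(\bar P_X,\bar f^{\otimes n})=\mathbb E(1+\iota_j)^n,\qquad\iota_j=\int\frac{\operatorname{Var}_uf_u(t)}{\bar f(t)}\,dt.$$
Since $|f_u-f_0|\le|u|e_t\varphi$ and $\bar f\ge\varphi/e_t$, we have $\iota_j\le C\,\mathbb Eu^2=Ca^2j/s$.

Choose $\eta$ so small that $C\eta\sqrt n/s\le\frac14\log p$. Since $s/q\le2s^2/p\le2p^{-1/2}$,
$$\mathbb E(1+\iota_j)^n\le\mathbb E\,p^{j/4}\le\exp(sp^{1/4}/q)\to1.$$
Also, $|\Pi X\beta|^2/\sqrt n\to\eta$ in probability. We can therefore fix a sequence of designs for which this convergence holds under the prior and $\bar P_X\approx\bar f^{\otimes n}$.

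Now $\bar P_X$ is a mixture of the laws $P_{X\beta,\mathrm{id}}$. On the other hand, $\bar f^{\otimes n}=P_{0,g_0}$ with $g_0(t)=\Phi^{-1}(\int_{-\infty}^t\bar f)$. If the theorem failed, then along a subsequence $G_0$ would be $\approx$ the prior mixture of the $G_{X\beta}$.

But $\operatorname{tr}W_\mu\le C$, so $(|y|^2-n)/\sqrt{2n}$ converges to $N(0,1)$ under $G_0$ and to $N(\eta/\sqrt2,1)$ under the mixture. This is a contradiction. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** By Theorem 1(i) we may assume $y\sim G_\mu$. Then $y=\Pi\mu+\varepsilon+v$ with $|v|=O_P(1)$. By Lemma 8, we may take $\check m$ independent of $y$, with $|\check m-\Pi\mu|=o_P(\sqrt n)$. Lemma 1 then gives
$$|\Pi(W_{\check m}-W_\mu)\Pi|=o_P(1).$$
By (F1), we may further assume that $y\sim\Pi N(X\beta,I+W_{\check m})$ given $\check m$. Multiplying by $O$ gives the linear model. The matrix bounds follow from the last display, the identity $O^TO=J_{\check m}$, and $I\preceq I+W_m\preceq CI$. ∎

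**Corollary 2.** Work under the approximating law of the preceding proof. By Corollary 1, $\tilde X$ inherits the column norm and restricted eigenvalue bounds of (A3). Under these bounds and standard normal errors, the Lasso satisfies
$$\|\hat\beta-\beta\|_1=O_P\big(s\sqrt{\log(p\vee n)/n}\big)$$
(Bickel, Ritov and Tsybakov, 2009). Now
$$V^{-1/2}(\hat{\mathbf t}-\mathbf C\beta)=V^{-1/2}U^T(y-X\beta)+V^{-1/2}(\mathbf C-U^TX)(\hat\beta-\beta).$$
The first term is exactly $N(0,I_r)$. The second has norm $o_P(1)$, by (A4) and $V\succeq U^TU$. The statement about the test follows because the density of $\sqrt{\chi_r^2}$ is bounded uniformly in $r$. ∎
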